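# The Detour Design for Correlated Normal Beliefs on Networks

Claude

*Autonomous unpublished manuscript*

We study Bayesian ranking and selection among the paths of an acyclic network with $d$ arcs, so that there may be exponentially many alternatives. When the paths have equal prior means, we prove that measurements fixed in advance collect an $\Omega(1/\log d)$ fraction of the value of information of the Bayes-optimal sequential policy. This holds for every prior covariance, menu of linear measurements, noise level and budget, and it is tight up to a factor $\log\log d$. When the correlation comes from shared independent links, we give a formula for the optimal value that is correct within a factor $O(\log d)$, and a polynomial-time factorial design with the same guarantee. On the same class of problems, the knowledge-gradient policy can lose a factor of order $\sqrt{d/\log d}$. A weaker form of our guarantee holds for arbitrary prior means.

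*Key words:* Simulation: Design of experiments; Decision analysis: Sequential; Statistics: Bayesian; Networks

---

## 1. Introduction

Suppose that we must choose a route through a network whose links have unknown values. We may first try $N$ routes, each trial returning a noisy total for the whole route. Almost all routes will remain untried, and we can learn about them only through the links they share with those we try. We would like to know how much the best sampling policy can gain, whether it needs to react to its observations, and whether a policy nearly as good can be computed without listing the routes.

Many ranking and selection (R&S) problems have this form.

- In a transportation or data network, the value of a link is the negative of its delay.
- A compound is built by attaching one substituent at each of several sites. If effects add, the compounds are the paths through a series of bundles of parallel arcs.
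- A choice of $k$ features out of $n$, or of features meeting a small integer budget, is a path through the states of a dynamic program.

In each case a small network describes an enormous number $M$ of correlated alternatives.

Frazier et al. (2009) introduced the knowledge-gradient (KG) policy for correlated normal beliefs, with path selection among their motivating examples. Their policy takes $O(M^2\log M)$ operations per decision. They proved that it is optimal for one measurement and in the limit of infinitely many, and gave an additive bound on its suboptimality that grows with $N$. Ryzhov and Powell (2011) and Negoescu et al. (2011) developed KG policies for graphs and for additive models of compounds. Later theory includes consistency on continuous domains (Bect et al., 2019), bounds under a submodularity assumption (Wang and Powell, 2018), and bounds for independent beliefs (Li and Gao, 2022).

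For independent alternatives, efficient constant-factor approximations of the optimal expected reward are known (Guha and Munagala, 2007; Guha, 2026). The advantage of sequential over fixed designs has been studied for the probing of independent nonnegative variables (Gupta et al., 2017), where it is $O(\log^2 n)$ for monotone norms of $n$ variables (Li et al., 2025). Our objective is the improvement over the prior mean, in which contributions can cancel, and our observations are noisy and dependent, so those results do not apply.

In the frequentist setting, Katz-Samuels et al. (2020) relate sample complexity to Gaussian width. Maiti et al. (2026) show that adaptivity improves minimax sample complexity only logarithmically for several structured sets, and polynomially for another. We instead compare with the Bayes-optimal policy for each given prior and budget. This comparison is a form of martingale decoupling (Cox and Veraar, 2011; Foster et al., 2017). General bounds for a maximum of $M$ linear functions lose a power of $\log M$, which on a network can be a power of $d$.

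In this article we reduce that loss to $O(\log d)$. We show that the optimal value is governed by the best *chain of detours*, that is, the best series of two-way choices along one route. This leads to a policy that we call the detour design. To our knowledge it is the first polynomial-time policy for Bayesian path selection with a logarithmic approximation guarantee. The guarantee concerns the value gained by sampling, and does not bound the ratio of residual opportunity costs.

The main step is a new decomposition of paths, Lemma A.1. Its proof borrows random priorities and telescoping volume ratios from metric partitioning (Calinescu et al., 2005; Fakcharoenphol et al., 2004). We combine it with the method of mixtures (de la Peña et al., 2004) and a bound on selection bias in the spirit of Russo and Zou (2016). The design uses Hadamard matrices (Plackett and Burman, 1946) and group screening (Watson, 1961).

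Section 2 gives the model. Section 3 defines the design, shows how to compute it, and states the main results. Section 4 compares it with KG and shows the limits of the results. The longer proofs are in the Supplement.

## 2. Model

Consider an acyclic directed network with a source, a sink and $d\ge2$ arcs. Parallel arcs are allowed. Every arc lies on a source–sink path, and $L$ is the largest number of arcs on a path. We identify paths with their incidence vectors and write $\mathcal X$ for the set of source–sink paths. The arc values have prior

$$w\sim\mathcal N(\mu^0,\Sigma^0),$$

where $\Sigma^0$ is any positive semidefinite matrix. Alternative $x\in\mathcal X$ has value $\theta_x=x'w$.

Measurements come from a finite menu $\mathcal A\subset\mathbb R^d$. Measuring $a$ returns $a'w$ plus independent centered normal noise of known variance $\lambda_a\ge0$. Taking $\mathcal A=\mathcal X$ gives the model of Frazier et al. (2009), and taking unit vectors gives measurements of single arcs.

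A policy $\pi$ chooses $a^0,\dots,a^{N-1}$, where $a^n$ may depend on the history $\mathcal F^n$ of the first $n$ measurements. An $\mathcal F^N$-measurable path $X$ is then implemented. Writing $\mu^n,\Sigma^n$ for the posterior mean and covariance, the *gain* of $\pi$ under the best implementation decision is

$$V^\pi=\mathbb E^\pi\Big[\max_{x\in\mathcal X}x'\mu^N\Big]-\max_{x\in\mathcal X}x'\mu^0 .$$

Let $V=\sup_\pi V^\pi$. A *design* is a policy whose measurements are fixed in advance, and $V^{\rm det}$ is the largest gain of a design. The prior has *equal means* if $x'\mu^0$ is the same for all $x\in\mathcal X$.

Throughout, $C$ is an absolute constant that may change from line to line, and

$$\kappa=\sqrt{\log(2L)\log d}=O(\log d).$$

### 2.1. Updating equations

Let $\tilde\sigma^n=\Sigma^na^n/\sqrt{\lambda_{a^n}+(a^n)'\Sigma^na^n}$, read as $0$ if the denominator vanishes. The usual normal update is

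$$\mu^{n+1}=\mu^n+\tilde\sigma^nZ^{n+1},\qquad \Sigma^{n+1}=\Sigma^n-\tilde\sigma^n(\tilde\sigma^n)', \tag{1}$$

where $Z^{n+1}$ is standard normal given $\mathcal F^n$. The vectors $\tilde\sigma^n$ depend only on the list $D=(a^0,\dots,a^{N-1})$. Define

$$Y=\mu^N-\mu^0,\qquad \|c\|_D^2=\sum_{n<N}(c'\tilde\sigma^n)^2 .$$

Under a design, $c'Y\sim\mathcal N(0,\|c\|_D^2)$. Under a sequential policy, $D$ is random and $Y$ need not be normal. In both cases $\mathbb EY=0$, and $\mathbb E[X'Y]=\mathbb E[\theta_X-X'\mu^0]$ for every implementation decision $X$.

### 2.2. Chains of detours

A *detour* from node $u$ to node $v$ is an ordered pair of $u$–$v$ paths, possibly equal. We identify it with the vector $c$ equal to the first path minus the second. A *chain* is a sequence of detours $c_1,\dots,c_k$, where $c_j$ runs from $u_{j-1}$ to $u_j$, the nodes $u_j$ are distinct, $u_0$ is the source and $u_k$ is the sink. Any choice of one side of each detour gives a member of $\mathcal X$. For a seminorm $\|\cdot\|$, let

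$$\Psi(\|\cdot\|)=\max_{\text{chains}}\sum_j\|c_j\|,\qquad \Psi^*=\max_{D\in\mathcal A^N}\Psi(\|\cdot\|_D).$$

**Remark 1.** Use a design and chain attaining $\Psi^*$, and take the first side of detour $j$ exactly when $c_j'Y>0$. The resulting path satisfies $\mathbb E[X'Y]=\sum_j\mathbb E(c_j'Y)^+=\Psi^*/\sqrt{2\pi}$.

Let $\sigma(u,v)$ be the largest prior standard deviation of $c'w$ over detours from $u$ to $v$, and let $\sigma=\sigma(\text{source},\text{sink})$. Every $\sigma(u,v)$ is at most $\sigma$. We assume $\sigma>0$, since otherwise every policy has gain zero.

## 3. Detour design

We construct the policy for the case in which paths are correlated because they share links.

**Assumption 1.** *The value of each arc is one of a collection of independent normal components. The nodes are assigned stages that increase along every arc, and arcs carrying the same component leave the same stage. The menu is $\mathcal X$, the noise variance is a common $\lambda\ge0$, and $N\ge2$.*

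The conditions on the prior hold in any acyclic network with independent arcs, with stages given by a topological order. Repeated components accommodate the third example of Section 1.

For $\tau>0$ let $\psi_\tau(s)=\min(s,s^2/\tau)$, and define

$$H(\tau)=\max_{\text{chains}}\sum_j\psi_\tau\big(\sigma(u_{j-1},u_j)\big),\qquad B=\sup_{\tau>0,\ \tau\ge\sqrt{\lambda/N}}\min\{N\tau,H(\tau)\}. \tag{2}$$

Up to a constant factor, $\psi_\tau(s)$ is the gain from a two-way choice whose difference has standard deviation $s$ and is observed with error of size $\tau$. The constraint on $\tau$ accounts for noise. The term $N\tau$ accounts for the fact that $N$ observations can separate only $N$ effects.

### 3.1. Computation

**Algorithm 1** DetourDesign

**Require:** A network and prior satisfying Assumption 1.

**Ensure:** A list of $N$ paths to measure.

1. Compute each $\sigma(u,v)$ and a detour attaining it.
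2. Set $\tau\leftarrow\tau_0:=\max(\sqrt{\lambda/N},\sigma/N)$. Double $\tau$ until $H(\tau)\le N\tau$.
3. Take a chain of these detours attaining $H(\tau)$. Put $s_j=\sigma(u_{j-1},u_j)$ and give detour $j$ the weight $\psi_\tau(s_j)$.
4. Make each detour with $s_j\ge\tau$ a group by itself. Pack those with $0<s_j<\tau$ into groups one at a time, closing a group as soon as its sum of $s_j^2$ reaches $\tau^2$.
5. Let $p$ be the largest power of two not exceeding $N$. Let $Q$ be a $p\times p$ matrix of signs with orthogonal columns, one of them constant. Assign the $p-1$ heaviest groups, or all groups if there are fewer, to distinct nonconstant columns.
6. For $i=1,\dots,p$, measure the path that takes the first side of every detour in an assigned group $g$ with $Q_{ig}=1$, and the second side of all other detours. Use any remaining measurements arbitrarily.

Step 1 is a dynamic program. For fixed $u$, grow two paths from $u$, keeping their endpoints as the state. If the endpoints are at different stages, extend the path that is behind and collect the variance of its new arc. If they are at the same stage, extend both and collect both variances, unless the two arcs carry the same component, in which case collect nothing. A shared component is always met by both paths in the same step, so the best total at state $(v,v)$ is $\sigma(u,v)^2$. This takes $O(d^2)$ operations for each $u$.

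Each value $H(\tau)$ is a longest-path computation on $O(d^2)$ pairs of nodes. Since $H\le L\sigma$, Step 2 makes at most $\lceil\log_2L\rceil$ doublings. With Sylvester's construction of $Q$, the algorithm takes $O(d^3+NL)$ arithmetic operations.

### 3.2. Optimality results

We state three results here and prove them in Section A of the Supplement. The first places no restriction on the covariance, the menu, the noise or the budget.

**Theorem 1.** *If the prior has equal means, then*

$$\frac{\Psi^*}{\sqrt{2\pi}}\le V^{\rm det}\le V\le C\kappa\,\Psi^* .$$

Treating the $M$ paths as unstructured alternatives, which is the case $L=1$ and $d=M$, would give the factor $\sqrt{\log M}$. That factor can be of order $\sqrt d$, whereas $\kappa=O(\log d)$.

The second result makes the first explicit. Write $V^{DD}$ for the gain of the detour design.

**Theorem 2.** *Under Assumption 1 and equal means,*

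$$\frac B{48}\le V^{DD}\le V\le C\kappa B .$$

For example, on an $h\times h$ directed grid with independent standard normal links, $H(\tau)$ is of order $h\min(1,1/\tau)$. Hence $B$ is of order $h\min\{1,\sqrt{N/(h+\lambda)}\}$.

The third result allows any prior mean. Let $\Delta(x)=\max_{y\in\mathcal X}y'\mu^0-x'\mu^0$. The gain of a policy that implements $X$ is what it discovers, $\mathbb E[\theta_X-X'\mu^0]$, less the prior mean it gives up, $\mathbb E\Delta(X)$. One design competes with all policies once their discoveries are discounted by a logarithmic factor.

**Theorem 3.** *Let $0<\varepsilon<1$ and $\gamma=C\sqrt{\log(2L)\log(d/\varepsilon)}$. For every prior there is a design $D$ such that, for every policy $\pi$ and implementation decision $X$,*

$$V^D\ge\frac1\gamma\,\mathbb E^\pi[\theta_X-X'\mu^0]-\mathbb E^\pi\Delta(X)-\varepsilon\sigma .$$

*Under Assumption 1, $D$ can be computed in time polynomial in $d$, $N$ and $\log(1/\varepsilon)$.*

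## 4. Examples

Our first example concerns the KG policy, which always takes a measurement with the largest one-step gain.

**Proposition 4.** *There are instances with zero means satisfying Assumption 1, with $d$ arbitrarily large, for which $V^{DD}/V^{KG}\ge C^{-1}\sqrt{d/\log d}$.*

*Proof.* Join the source to the sink by $h+1$ direct arcs of variance $2h$, and also by a series of $h$ pairs of parallel arcs of variance $1$. All arcs are independent, and $d=3h+1$. Take $N=h\ge2$ and any $\lambda\in[0,h]$.

Suppose that only direct arcs have been measured before time $n<N$. At least two direct arcs are still unmeasured, and the best posterior mean is some $m\ge0$. Measuring a fresh direct arc has one-step gain $\mathbb E(s_1Z-m)^+$, where $s_1=2h/\sqrt{2h+\lambda}$. Measuring a series path $x$ gives each series path $y$ the mean $x'y\,Z/\sqrt{h+\lambda}$. Its one-step gain is therefore $\mathbb E(s_2Z-m)^+$, where $s_2=h/\sqrt{h+\lambda}<s_1$.

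Thus KG never measures a series path. Its gain is at most the expected maximum of zero and the direct arcs, so $V^{KG}\le2\sqrt{h\log(h+2)}$. Taking $\tau=1$ in (2) gives $B\ge h$, so $V^{DD}\ge h/48$. ∎

The second example shows that the logarithm in our bounds is needed, and that unequal means require a weaker form of guarantee.

**Proposition 5.** *For arbitrarily large $d$ there are instances with independent arcs of each of the following kinds:*

*(a) zero means and $V/V^{\rm det}\ge C^{-1}\log d/\log\log d$;*

*(b) zero means, Assumption 1, and $V\ge C^{-1}B\log d$;*

*(c) unequal means and $V/V^{\rm det}\ge\exp(C^{-1}\log^2d)$.*

The third shows that Theorem 1 depends on the network structure, and not just on the number of components.

**Proposition 6.** *For each $h\ge2$ there is a family of subsets of at most $4h^7$ independent centered normal components with the following property. If these subsets are both the alternatives and the menu, with $\lambda=0$ and $N=2h$, then $V/V^{\rm det}\ge C^{-1}\sqrt{h/\log h}$.*

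Propositions 5 and 6 are proved in Section B of the Supplement.

## 5. Conclusion

On a network with equal prior means, one well-chosen series of two-way comparisons accounts for the Bayes-optimal gain up to a logarithmic factor. With independent links, that series can be found and tested efficiently, while myopic sampling can miss it altogether.

We have not optimized the constants, and a factor $\log\log d$ separates Theorem 1 from Proposition 5(a). We also leave open whether $\Psi^*$ can be approximated efficiently for a general covariance. By Theorem 1, an algorithm finding a nearly maximizing design would immediately give a near-optimal sampling policy.

## References

Bect, J., F. Bachoc, D. Ginsbourger. 2019. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* **25** 2883–2919.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford Univ. Press.

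Calinescu, G., H. Karloff, Y. Rabani. 2005. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* **34** 358–372.

Cox, S., M. Veraar. 2011. Vector-valued decoupling and the Burkholder–Davis–Gundy inequality. arXiv:1107.2218.

de la Peña, V.H., M.J. Klass, T.L. Lai. 2004. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32** 1902–1933.

Fakcharoenphol, J., S. Rao, K. Talwar. 2004. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.* **69** 485–497.

Foster, D.J., A. Rakhlin, K. Sridharan. 2017. ZigZag: A new approach to adaptive online learning. arXiv:1704.04010.

Frazier, P., W. Powell, S. Dayanik. 2009. The knowledge-gradient policy for correlated normal beliefs. *INFORMS J. Comput.* **21** 599–613.

Guha, S. 2026. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156.

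Guha, S., K. Munagala. 2007. Approximation algorithms for budgeted learning problems. *Proc. STOC*.

Gupta, A., V. Nagarajan, S. Singla. 2017. Adaptivity gaps for stochastic probing: Submodular and XOS functions. *Proc. SODA*.

Katz-Samuels, J., L. Jain, Z. Karnin, K. Jamieson. 2020. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *Proc. NeurIPS*.

Li, J., Y. Liu, Y. Zhang. 2025. Adaptivity gaps for stochastic probing with subadditive functions. Preprint.

Li, Y., S. Gao. 2022. On the finite-time performance of the knowledge gradient algorithm. arXiv:2206.06847.

Maiti, A., Y. Xu, K. Jamieson. 2026. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

Negoescu, D.M., P.I. Frazier, W.B. Powell. 2011. The knowledge-gradient algorithm for sequencing experiments in drug discovery. *INFORMS J. Comput.* **23** 346–363.

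Plackett, R.L., J.P. Burman. 1946. The design of optimum multifactorial experiments. *Biometrika* **33** 305–325.

Russo, D., J. Zou. 2016. Controlling bias in adaptive data analysis using information theory. *Proc. AISTATS*.

Ryzhov, I.O., W.B. Powell. 2011. Information collection on a graph. *Oper. Res.* **59** 188–201.

Wang, Y., W.B. Powell. 2018. Finite-time analysis for the knowledge-gradient policy. *SIAM J. Control Optim.* **56** 1105–1129.

Watson, G.S. 1961. A study of the group screening method. *Technometrics* **3** 371–388.

---

# Supplement

## A. Optimality results

### A.1. Decomposing a path

A sequential policy selects both a path $x$ and a seminorm $\|\cdot\|_D$ after seeing data. Naming a path can take order $d$ bits, which makes a union bound too costly. We show that every path is an average of vectors that have small seminorm and can be named with $O(\log d)$ bits. The code used to name them does not depend on the path or the seminorm.

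Add an arc $e_{\rm in}$ entering the source and an arc $e_{\rm out}$ leaving the sink. These two arcs are omitted from incidence vectors. Let $\rho$ be a uniformly random ranking of the $d+2$ arcs, and let $T$ be independent and uniform on $[0,1)$.

**Lemma A.1.** *Fix $x_0\in\mathcal X$. There are finitely supported weights $q_\rho\ge0$ on $\mathbb R^d$, of total mass at most one and depending only on the network, $x_0$ and $\rho$, with the following property. For every $x\in\mathcal X$ and every seminorm $\|\cdot\|$ given by a positive semidefinite quadratic form, there is a vector $F=F(\rho,T)$ such that*

*(a) $\mathbb EF=x-x_0$;*

*(b) $\mathbb E\|F\|^2\le C\log(2L)\,\Psi(\|\cdot\|)^2$;*

*(c) $\mathbb E\log(1/q_\rho(F))\le C\log d$.*

The idea is to approximate $x$ at successively finer scales by paths through randomly chosen hubs. The vector $F$ collects the corrections made near one random position. These form a martingale up to a controlled remainder, which gives (b). The cost of naming each hub is the logarithm of a ratio of set sizes, and these ratios telescope, which gives (c).

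*Proof.* Write $\Psi=\Psi(\|\cdot\|)$. For arcs $e,f$, write $e\preceq f$ if $e=f$ or some path uses $e$ before $f$. An *$e$–$f$ route* is the incidence vector of a path with first arc $e$ and last arc $f$, with $f$ removed. The only $e$–$e$ route is $0$. By acyclicity, routes concatenate by addition. Independently of $x$ and the seminorm, fix one route $R(e,f)$ for each pair $e\preceq f$, taking $R(e_{\rm in},e_{\rm out})=x_0$.

*Step 1: a clock along the path.* Let $x$ have nodes $v_0,\dots,v_\ell$ and arcs $e_1,\dots,e_\ell$. Let $\varphi_i$ be the largest sum of seminorms of consecutive detours leading from $v_0$ to $v_i$ with all endpoints on $x$, and let $\varphi_0=0$. Then $\varphi_\ell\le\Psi$, and every detour from $v_i$ to $v_j$ has seminorm at most $\varphi_j-\varphi_i$. With $0/0=0$, put

$$t_i=\frac14+\frac15\Big(\frac{\varphi_i}\Psi+\frac iL\Big).$$

Thus $t_0=1/4$, $t_\ell<3/4$ and $t_i-t_{i-1}\ge1/(5L)$. Define $x(t)=e_i$ for $t\in(t_{i-1},t_i]$, with $x(t)=e_{\rm in}$ for $t\le t_0$ and $x(t)=e_{\rm out}$ for $t>t_\ell$.

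Let $s\le t$. If $x(s)\ne x(t)$, then $x(s)$ ends at some $v_i$ and $x(t)$ starts at some $v_j$, with $s\le t_i\le t_j\le t$. Therefore

$$\text{any two }x(s)\text{–}x(t)\text{ routes differ by at most }5\Psi(t-s)\text{ in seminorm.} \tag{A.1}$$

*Step 2: hubs.* Let $I[s,t]=\{e:x(s)\preceq e\preceq x(t)\}$. This set is nonempty and grows with the interval. Put $\delta_k=2^{-k}$ and $K=\lceil\log_2(8L)\rceil$. For $0\le k\le K$ and $t\in\delta_k\mathbb Z$, define the window

$$W_k(t)=[t-\delta_k/4,\ t+\delta_k/4].$$

Its *hub* $z_k(t)$ is the arc of $I[W_k(t)]$ that $\rho$ ranks first. The hub is $e_{\rm in}$ if $t\le0$ and $e_{\rm out}$ if $t\ge1$.

Let $P(r)$ be the $e_{\rm in}$–$x(r)$ route along $x$. For a window $W=[l,r]$ with hub $z$, put $U(W)=P(r)-R(z,x(r))$. Note that $U(W_k(0))=0$ and $U(W_k(1))=x$.

If a window $\bar W=[\bar l,\bar r]$ with hub $\bar z$ has $\bar l\ge r$, then $z\preceq\bar z$, and we define

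$$\begin{aligned}\omega(W,\bar W)&=R(z,\bar z)+U(W)-U(\bar W)\\&=\big[R(z,\bar z)+R(\bar z,x(\bar r))\big]-\big[R(z,x(r))+P(\bar r)-P(r)\big].\end{aligned}$$

Both brackets are $z$–$x(\bar r)$ routes. Adding $R(x(l),z)$ to each and using (A.1) gives

$$\|\omega(W,\bar W)\|\le5\Psi(\bar r-l). \tag{A.2}$$

*Step 3: local corrections.* For $t\in\delta_k\mathbb Z$, define

$$h_k(t)=\omega\big(W_k(t),W_k(t+\delta_k)\big).$$

For $k<K$, the window $W^-=W_{k+1}(t-\delta_{k+1})$ lies to the left of $W_k(t)$, and we define

$$g_k(t)=\omega\big(W^-,W_{k+1}(t)\big)-\omega\big(W^-,W_k(t)\big).$$

By (A.2), $\|h_k(t)\|\le\frac{15}2\Psi\delta_k$ and $\|g_k(t)\|\le\frac{65}8\Psi\delta_k$. The values of the hubs and of $U$ at $0$ and $1$ give $h_0(0)=x_0-x$ and $g_k(0)=g_k(1)=0$.

We also have $h_K=0$. Indeed, two neighboring windows at level $K$ span a length $\frac32\delta_K<1/(5L)$, so the arcs of $x$ at the ends of this span are equal or consecutive. The route between such arcs is unique.

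For $k<K$ set

$$c_k(t)=h_{k+1}(t)+h_{k+1}(t+\delta_{k+1})-h_k(t)+g_k(t)-g_k(t+\delta_k).$$

All terms involving $U$ cancel in this expression. Hence $c_k(t)$ is a fixed signed sum of routes $R$ between the hubs

$$z_k(t),\quad z_k(t+\delta_k),\quad z_{k+1}(t+i\delta_{k+1})\quad(i=-1,0,1,2). \tag{A.3}$$

Next, for $k\le K$ put

$$S_k(t)=-h_k(t)+\sum_{j=k}^{K-1}\big(g_j(t)-g_j(t+\delta_k)\big).$$

Then $S_0(0)=x-x_0$, $S_K=0$, $\|S_k(t)\|\le40\Psi\delta_k$, and

$$c_k(t)=S_k(t)-S_{k+1}(t)-S_{k+1}(t+\delta_{k+1}). \tag{A.4}$$

*Step 4: proof of (a) and (b).* Let $T_k=\delta_k\lfloor T/\delta_k\rfloor$, and define

$$F_k=\sum_{j<k}\frac{c_j(T_j)}{\delta_j}+\frac{S_k(T_k)}{\delta_k},\qquad F=F_K=\sum_{j<K}\frac{c_j(T_j)}{\delta_j}.$$

By (A.4),

$$F_{k+1}-F_k=\pm\frac{S_{k+1}(T_k)-S_{k+1}(T_k+\delta_{k+1})}{\delta_k},$$

where the sign is given by the next binary digit of $T$. For fixed $\rho$, the sequence $(F_k)$ is therefore a martingale starting at $x-x_0$, with increments of seminorm at most $40\Psi$. This proves (a). Martingale increments are orthogonal for the quadratic form, and $\|x-x_0\|\le\Psi$. Hence $\mathbb E\|F\|^2\le(1+1600K)\Psi^2$, which proves (b).

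*Step 5: the code.* Suppose that we know $\rho$ and the four hubs $z_k(T_k+i\delta_k)$, $i=-1,0,1,2$. At level $0$ these are $e_{\rm in},e_{\rm in},e_{\rm out},e_{\rm out}$. We then know the set

$$A_k=\{e:z_k(T_k-\delta_k)\preceq e\preceq z_k(T_k+2\delta_k)\}.$$

By the definition of the hubs,

$$I\big[T_k-\tfrac34\delta_k,\,T_k+\tfrac74\delta_k\big]\subseteq A_k\subseteq \bar A_k:=I\big[T_k-\tfrac54\delta_k,\,T_k+\tfrac94\delta_k\big].$$

For $i=-1,\dots,3$, the set $I_{k,i}=I[W_{k+1}(T_k+i\delta_{k+1})]$ is contained in the leftmost set. Its hub can thus be named by its rank $n_{k,i}$ within $A_k$. By (A.3), these five hubs and the known ones determine $c_k(T_k)$. They also include the four hubs needed at level $k+1$.

Consequently $F$ can be decoded from $\rho$, the first $K$ binary digits of $T$, and the $5K$ positive integers $n_{k,i}$. The decoder uses neither $x$ nor the seminorm. Give each string of digits and integers the weight

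$$2^{-K}\prod_{k,i}\frac1{n_{k,i}(n_{k,i}+1)} .$$

These weights sum to one. Let $q_\rho(f)$ be the total weight of the strings that decode to $f$, discarding strings on which the decoder is undefined. Then

$$\log(1/q_\rho(F))\le6K\log2+2\sum_{k,i}\log n_{k,i}. \tag{A.5}$$

*Step 6: proof of (c).* Given $T$, the sets $I_{k,i}\subseteq\bar A_k$ do not depend on $\rho$. The first-ranked element of $I_{k,i}$ has expected rank $(|\bar A_k|+1)/(|I_{k,i}|+1)$ in $\bar A_k$, and its rank in $A_k$ is no larger. Jensen's inequality gives

$$\mathbb E[\log n_{k,i}\mid T]\le\log|\bar A_k|-\log|I_{k,i}|. \tag{A.6}$$

For integers $j$ and real $s$, let $u_j(s)=\log|I[s-\delta_j,s+\delta_j]|$. This is nonincreasing in $j$ and lies in $[0,\log(d+2)]$. If $s$ is within $\delta_{k+4}$ of $T_k+i\delta_{k+1}$, inclusion of intervals shows that the right side of (A.6) is at most $u_{k-2}(s)-u_{k+4}(s)$.

These values of $s$ form an interval of length $\delta_k/8$ in $[-1,2]$. For fixed $k$ and $i$, the intervals for different values of $T_k$ are disjoint, and each value has probability $\delta_k$. Since $u_{k-2}-u_{k+4}\ge0$ everywhere,

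$$\mathbb E\log n_{k,i}\le8\int_{-1}^2\big(u_{k-2}(s)-u_{k+4}(s)\big)\,ds .$$

Summed over $k$, the integrand telescopes to at most $6\log(d+2)$. Thus $\sum_{k,i}\mathbb E\log n_{k,i}\le720\log(d+2)$. As $K\le C\log d$, (A.5) proves (c). ∎

### A.2. Bound on sequential policies

The next lemma turns the decomposition into a bound on what any policy can discover. It uses only the form (1) of the increments of the posterior mean.

**Lemma A.2.** *For every prior, policy and $x_0\in\mathcal X$, and every event $E\in\mathcal F^N$ of positive probability,*

$$\mathbb E\Big[\max_{x\in\mathcal X}(x-x_0)'Y\ \Big|\ E\Big]\le C\Psi^*\sqrt{\log(2L)\,\log\big(d/\mathbb P(E)\big)} .$$

*Proof.* If $\Psi^*=0$, every $(x-x_0)'Y$ vanishes. Suppose $\Psi^*>0$. By (1), for fixed $f\in\mathbb R^d$ and $\beta\in\mathbb R$,

$$\mathbb E\exp\big(\beta f'Y-\beta^2\|f\|_D^2/2\big)=1.$$

Integrating over $\beta\sim\mathcal N(0,\eta^{-2})$ shows that $\mathbb E\Lambda_f=1$, where

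$$\Lambda_f=\Big(1+\frac{\|f\|_D^2}{\eta^2}\Big)^{-1/2}\exp\frac{(f'Y)^2}{2(\|f\|_D^2+\eta^2)} .$$

Let $X$ attain the maximum in the statement. Draw $(\rho,T)$ independently of the experiment, and let $F$ be given by Lemma A.1 for the realized $X$ and $\|\cdot\|_D$. Properties (a)–(c) hold conditionally on $\mathcal F^N$. Choose $\eta^2=C\log(2L)(\Psi^*)^2$, so that $\mathbb E[\|F\|_D^2\mid E]\le\eta^2$.

Since $q_\rho$ is independent of the experiment,

$$\mathbb E[q_\rho(F)\Lambda_F]\le\mathbb E\sum_fq_\rho(f)\Lambda_f\le1.$$

Jensen's inequality gives $\mathbb E[\log(q_\rho(F)\Lambda_F)\mid E]\le\log(1/\mathbb P(E))$. It also gives $\mathbb E[\log(1+\|F\|_D^2/\eta^2)\mid E]\le\log2$. Together with (c), these imply

$$\mathbb E\Big[\frac{(F'Y)^2}{\|F\|_D^2+\eta^2}\ \Big|\ E\Big]\le C\log\big(d/\mathbb P(E)\big).$$

By (a) and the Cauchy–Schwarz inequality,

$$\mathbb E[(X-x_0)'Y\mid E]=\mathbb E[F'Y\mid E]\le\sqrt{2\eta^2\cdot C\log(d/\mathbb P(E))}.\qquad∎$$

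*Proof of Theorem 1.* With equal means, $V^\pi=\mathbb E^\pi\max_x(x-x_0)'Y$. Remark 1 gives the lower bound. Lemma A.2, with $E$ the whole sample space, gives the upper bound. ∎

### A.3. Independent components

**Lemma A.3.** *Let Assumption 1 hold, with any prior mean, and let $\tau$ be the value found by Algorithm 1.*

*(a) $\Psi^*\le2B\le4H(\tau)$. This remains true for any menu of linear combinations of the components with coefficients in $[-1,1]$ and noise variance $\lambda$.*

*(b) The detour design has an implementation decision $X$ with $\mathbb E[X'Y]\ge H(\tau)/24$.*

*Proof.* (a) The function $H$ is continuous and nonincreasing. Let $\tau_*$ be the least $t\ge\tau_0$ with $H(t)\le Nt$. Since $H(\sigma/N)\ge\sigma$, either $\tau_*=\sqrt{\lambda/N}$ or $H(\tau_*)=N\tau_*$. In both cases $B=H(\tau_*)$. Also $\tau_*\le\tau\le2\tau_*$ and $\psi_{2t}\ge\psi_t/2$, so $H(\tau)\ge B/2$.

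Fix a design $D$ and a chain. Let $\zeta_j=c_j'(w-\mu^0)$ have standard deviation $s_j$, and discard those with $s_j=0$. By the condition on stages, each $\zeta_j$ is a signed sum of distinct centered components, and different detours use disjoint components. Hence the $\zeta_j$ are independent. Also $\sum_j\psi_{\tau_*}(s_j)\le B$.

The number $\|c_j\|_D$ is the $L^2$ norm of the projection of $\zeta_j$ on the span of the $N$ centered observations. Therefore

$$\|c_j\|_D\le s_j,\qquad \sum_j\frac{\|c_j\|_D^2}{s_j^2}\le N,\qquad \lambda\|c_j\|_D^2\le Ns_j^4 .$$

The second inequality is Bessel's inequality, summed over an orthonormal basis of that span. The third holds because each observation has covariance at most $s_j^2$ in absolute value with $\zeta_j$, and the covariance matrix of the observations dominates $\lambda I$.

If $\tau_*=\sqrt{\lambda/N}$, the first and third inequalities give $\sum_j\|c_j\|_D\le\sum_j\psi_{\tau_*}(s_j)\le B$. Otherwise $B=N\tau_*$. The terms with $s_j\ge\tau_*$ then sum to at most $B$. By the second inequality and Cauchy–Schwarz, the others sum to at most

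$$\Big(N\sum_{s_j<\tau_*}s_j^2\Big)^{1/2}\le(N\tau_*B)^{1/2}=B .$$

(b) Every group has positive weight, and all but at most one have weight at least $\tau$. The total weight is $H(\tau)\le N\tau$, so there are at most $N$ groups. Since $p-1\ge N/3$, the assigned groups have total weight at least $H(\tau)/3$.

Let $\zeta_g$ be the sum of the $\zeta_j$ in an assigned group $g$, and let $v_g$ be its variance. Let $y_i$ be the $i$th observation minus its prior mean. By orthogonality of the columns, the contrast $(2/p)\sum_iQ_{ig}y_i$ equals $\zeta_g$ plus independent noise of variance $4\lambda/p\le8\tau^2$.

Let $X$ take the first sides in the groups with positive contrast, and the second sides everywhere else. Then

$$\mathbb E[X'Y]=\sum_g\frac{v_g}{\sqrt{2\pi(v_g+4\lambda/p)}} .$$

A group consisting of one large detour has $v_g\ge\tau^2$ and weight $\sqrt{v_g}$. Every other group has $v_g<2\tau^2$ and weight $v_g/\tau$. In both cases its term is at least its weight divided by $\sqrt{20\pi}$. Finally, $3\sqrt{20\pi}<24$. ∎

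*Proof of Theorem 2.* With equal means, Lemma A.3 gives $V^{DD}\ge H(\tau)/24\ge B/48$. Theorem 1 and Lemma A.3(a) give $V\le C\kappa B$. ∎

### A.4. Unequal prior means

We apply the preceding results to the paths whose prior mean is within a given tolerance of the best, and then choose the tolerance.

*Proof of Theorem 3.* Fix $x_0$ with $\Delta(x_0)=0$. Let $m(v)$ be the largest prior mean of a path from the source to $v$. For an arc $e$ from $u$ to $v$, put $\Delta_e=m(v)-m(u)-\mu^0_e\ge0$. Then $\Delta(x)=\sum_{e\in x}\Delta_e$. For $b>0$ define

$$\mathcal X_b=\Big\{x\in\mathcal X:\sum_{e\in x}\lfloor L\Delta_e/b\rfloor\le L\Big\}.$$

This set contains every path with $\Delta(x)\le b$, and its members have $\Delta(x)\le2b$.

The set $\mathcal X_b$ is the path set of another network. To build it, pair each node with the running value of the sum, merge the copies of the sink, and delete arcs on no source–sink path. There are at most $d(L+1)\le d^3$ arcs, each carrying the value of the arc it copies. Let $\Psi_b$ be $\Psi^*$ for this network, with the original menu.

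Use the tolerances $b_i=2^i\varepsilon\sigma$ for $0\le i\le J=\lceil\log_2(2d/\varepsilon^2)\rceil$. For each tolerance $b$, Remark 1 gives a design with gain at least $P_b-2b$, where $P_b=\Psi_b/\sqrt{2\pi}$.

Under Assumption 1 we instead run Algorithm 1 on the new network, whose nodes inherit their stages. We take $P_b=H(\tau)/24$, or $P_b=0$ if all its detours have zero variance. By Lemma A.3, the gain is again at least $P_b-2b$, and $\Psi_b\le96P_b$.

Let $D$ be the design with the largest $P_b-2b$. Under Assumption 1 it is found in polynomial time. Gains are nonnegative, so in either case

$$V^D\ge P:=\max\{0,\max_b(P_b-2b)\},\qquad \Psi_b\le192(P+b)\ \text{ for every tolerance }b. \tag{A.7}$$

Now fix a policy. Put $U_b=\max_{x\in\mathcal X_b}(x-x_0)'Y$ and $\alpha=\varepsilon^2/(2d(J+1))$. If the constant in $\gamma$ is large enough, then $\gamma\ge2$, and Lemma A.2 and (A.7) give

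$$\mathbb E[U_b\mid E]\le\gamma(P+b)/2\quad\text{whenever }\mathbb P(E)\ge\alpha .$$

The event $\{U_b>\gamma(P+b)/2\}$ must therefore have probability less than $\alpha$.

Let $U=\max_{x\in\mathcal X}(x-x_0)'Y\ge0$. Writing $w-\mu^0=(\Sigma^0)^{1/2}\xi$ with $\xi$ standard normal gives $U\le\sigma\,|\mathbb E[\xi\mid\mathcal F^N]|$, so $\mathbb EU^2\le d\sigma^2$. Since $b_J\ge2d\sigma/\varepsilon$, we get $\mathbb P(U>b_J)\le\varepsilon^2/(4d)$.

Let $E_0$ be the union of these $J+2$ exceptional events. Then $\mathbb P(E_0)\le\varepsilon^2/d$, and $\mathbb E[U\mathbf 1_{E_0}]\le\varepsilon\sigma$ by Cauchy–Schwarz. Outside $E_0$, every path satisfies

$$(x-x_0)'Y/\gamma-\Delta(x)\le(P+\varepsilon\sigma)/2 .$$

Indeed, if $\Delta(x)>b_J$, the left side is negative. Otherwise the smallest tolerance $b\ge\Delta(x)$ has $x\in\mathcal X_b$ and $b\le2\Delta(x)+\varepsilon\sigma$, and the bound on $U_b$ applies. On $E_0$ the left side is at most $U/2$.

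Putting $x=X$ and taking expectations yields $\mathbb E[X'Y]/\gamma-\mathbb E\Delta(X)\le P+\varepsilon\sigma$. With (A.7), this proves the theorem. ∎

## B. Discussion of the examples

We use two standard facts (Boucheron et al., 2013, Chapters 3 and 5). If $G$ is an $s$-Lipschitz function of a standard normal vector, then for all real $\beta$,

$$\operatorname{Var}G\le s^2,\qquad \mathbb Ee^{\beta(G-\mathbb EG)}\le e^{\beta^2s^2/2}. \tag{B.1}$$

*Proof of Proposition 5.* Fix $\ell\ge2$, and let $G_\ell$ be a single arc of value zero. For $k<\ell$, let $G_k$ consist of two parallel branches. Each branch is a *level-$k$ arc* followed by two copies of $G_{k+1}$ in series. Level-$k$ arcs have distribution $\mathcal N(0,4^{-k})$, and all arcs are independent. The network $G_0$ has between $4^\ell$ and $2\cdot4^\ell$ arcs.

(a) Let the menu consist of the level arcs, with noise variance $4^{-k}2^{\ell-k}$ at level $k$. Take $N=2\ell\,2^\ell$.

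A sequential policy can proceed from the top down. In each of the $2^k$ retained copies of $G_k$, it measures both level-$k$ arcs $2^{\ell-k}$ times and retains the branch with the larger posterior mean. Each choice gains $2^{-k}/\sqrt{2\pi}$, so $V\ge\ell/\sqrt{2\pi}$.

Now fix a design that measures arc $e$, of level $k(e)$, a total of $n_e$ times. The posterior means of the arcs are independent centered normals with variances $4^{-k(e)}t_e$, where $t_e\le\min(1,n_e2^{k(e)-\ell})$. For a copy $G$ of $G_k$, let $f(G)$ be $2^k$ times the largest posterior mean of a path through $G$. Put

$$a(G)=\mathbb Ef(G),\qquad b(G)=\sum_{\text{level arcs }e\in G}2^{k-k(e)}t_e .$$

Then $b(G_0)\le2\ell$, and the gain of the design is $a(G_0)$.

For $k<\ell$, write $f(G)=\max(f_0,f_1)$ according to the two branches, labeled so that their means satisfy $a_0\ge a_1$. Each $a_i$ is the average of $a$ over the two subcopies in that branch. The sum of $b$ over all four subcopies is at most $2b(G)$.

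The squared Lipschitz constant of $f_i$ is at most the largest rescaled variance of a path in its branch. This is at most $2$, and also at most that branch's contribution to $b(G)$. So $f_1-f_0$ has squared Lipschitz constant at most $\min(4,b(G))$. The first part of (B.1) gives $a(G)\le a_0+\sqrt{b(G)}$. By induction and concavity,

$$a(G)\le(\ell-k)\sqrt{b(G)}. \tag{B.2}$$

Put $y=e^{(a_1-a_0)/2}\le1$. The inequality $u^+\le2e^{u/2-1}$ and the second part of (B.1) give

$$a(G)\le a_0+2e^{-1/2}y\le a_0+2\log(1+y).$$

Thus $e^{a(G)/2}\le e^{a_0/2}+e^{a_1/2}$. By convexity, this is at most half the sum of $e^{a/2}$ over the four subcopies.

We claim that

$$e^{(a(G)-1)/2}\le1+(\ell-k)\ell^2b(G).$$

If $b(G)\le\ell^{-2}$, this follows from (B.2). Otherwise induction bounds the left side by $2+(\ell-k-1)\ell^2b(G)$, which suffices. Hence $V^{\rm det}\le1+2\log(1+2\ell^4)$, proving (a).

(b) Take the menu $\mathcal X$, with $\lambda=0$ and $N=d$. Measuring a basis of the span of $\mathcal X$ reveals every $\theta_x$. Choosing the better level arc from the top down shows that $V=\mathbb E\max_x\theta_x\ge\ell/\sqrt\pi$.

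Place the nodes in $[0,1]$ so that level arcs have length zero and each copy of $G_k$ spans length $2^{-k}$. Two paths can separate only at the entrance of a copy, and they next meet at its exit. Their difference across a copy of $G_k$ has standard deviation at most $2\cdot2^{-k}$. Hence $\sigma(u,v)$ is at most twice the distance from $u$ to $v$, and $B\le2$.

(c) Add to the instance in (a) a direct arc of known value $\ell/5$. Then $V\ge\ell(1/\sqrt{2\pi}-1/5)$. A design gains $\mathbb E(f(G_0)-\ell/5)^+$. Since $f(G_0)$ is $\sqrt2$-Lipschitz with mean $O(\log\ell)$, (B.1) bounds this by $e^{-\ell^2/C}$ for large $\ell$. ∎

*Proof of Proposition 6.* Choose a prime $q\in[h^3,2h^3]$. Take independent $\mathcal N(0,1/q)$ components indexed by $\{1,\dots,h\}\times\mathbb F_q^2$. To each binary string $u$ of length $i\in\{1,\dots,h\}$ assign the graph of a polynomial, as in a Reed–Solomon code:

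$$S_u=\Big\{\Big(i,\ t,\ \sum_{j\le i}u_jt^{j-1}\Big):t\in\mathbb F_q\Big\}.$$

The sets of two distinct strings of the same length share fewer than $h$ components. Alternative $u$ is the union of $S_v$ over the nonempty prefixes $v$ of $u$.

A sequential policy starts at the empty string, measures both one-digit extensions, and moves to the better one. At each of the $h$ steps, the new components are independent of the past, and the two values differ by a variable of variance at least $2(1-h/q)\ge1$. Thus $V\ge h/\sqrt{2\pi}$.

Given a design, reveal every component of every measured alternative, which can only increase its gain. Let $\mathcal T$ be the set of prefixes of the measured strings. It has at most $2h$ strings of each length. If $v\notin\mathcal T$, the revealed part of $S_v$ has variance at most $2h^2/q\le2/h$.

The posterior mean of an alternative is therefore the value of its longest prefix in $\mathcal T$, which has variance at most $h$, plus a centered normal remainder of variance at most $2$. There are at most $2h^2+1$ such prefixes and fewer than $2^{h+1}$ remainders. The expected maximum of $n$ centered normals of variance at most $v$ is at most $\sqrt{2v\log n}$, so

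$$V^{\rm det}\le\sqrt{2h\log(2h^2+1)}+2\sqrt{(h+1)\log2}\le C\sqrt{h\log h}.\qquad∎$$
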